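\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\mathsf{T}}

\begin{document}
\title{Iterative Minimization for Saddle-Point Search Converges with Order $1+\sqrt2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
This paper determines the order of the iterative minimization formulation of Gao, Leng and Zhou, which has been regarded as exactly two for all values of its parameters $\alpha$ and $\beta$. We prove that the unmodified iteration has order at least $1+\sqrt2$ when $\alpha\beta=0$, at saddle points of any index and on manifolds. At an index-1 saddle of an analytic energy, almost every nearby orbit has order $2$, order $1+\sqrt2$, or order at least $3$, and an explicit criterion decides which. In the plane we compute the order for every analytic energy. We also show that no rotation-invariant objective which is affine in the energy, for a given current Hessian, can guarantee more than $1+\sqrt2$.

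\medskip
\noindent{\bf Keywords}: saddle point, eigenvector-following, iterative minimization, order of convergence

\noindent{\bf Mathematics Subject Classification}: Primary 65K05, Secondary 65H10, 37F80

\section{Introduction}

The transition states of a molecular system are the index-1 saddle points of its energy $V$. Eigenvector-following methods look for them by climbing along the lowest eigenvector of the Hessian and descending in the other directions. Examples are the dimer method \cite{Dimer}, hybrid eigenvector-following \cite{MW}, the activation-relaxation technique \cite{ART} and the gentlest ascent dynamics \cite{GAD}. In their basic forms they converge linearly. Recent variants converge superlinearly \cite{YZZ} or quadratically \cite{DS}.

Gao, Leng and Zhou \cite{GLZ} recast the idea as a sequence of minimization problems, the iterative minimization formulation (IMF). They introduced two objectives, $V+W_1$ and $V+W_2$, and embedded them in a family with parameters $\alpha+\beta>1$. They showed that the iteration map has zero Jacobian at the saddle and concluded that the order is exactly two. The same statement is the starting point of the later proximal version \cite{IPM}. They also suggested that two may be the best rate available to eigenvector-following methods.

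In this analysis the parameters enter only through their sum. We ask whether it matters how the sum is split, and we find that it changes the order. Call the objective \emph{pure} if $\alpha\beta=0$ and \emph{mixed} otherwise. Both original objectives are pure. For a pure objective the errors satisfy
\begin{equation}\label{eq:main}
e_{k+1}\le C e_k^2e_{k-1},
\end{equation}
so that $e_{k+1}/e_k^2\to0$ and the order is at least
\[\rho_*=1+\sqrt2 .\]
The iteration map does have a nonzero quadratic part in general, as observed in \cite{GLZ}. But that part sends every point into a subspace on which it vanishes, so only the first step is merely quadratic. Mixed objectives lack this property and have order two in general.

Most of the paper concerns the reverse inequalities. We find the exact order of almost every orbit, and we prove a corrected form of the optimality suggested in \cite{GLZ}: the best order in a large class of schemes, containing the IMF and Newton's method, is $\rho_*$.

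The number $1+\sqrt2$ is known as the order of the King--Werner method \cite{Werner} and of the projected Newton method for symmetric eigenproblems \cite{TW}. The latter is a close precedent for a Newton-type iteration being faster than its one-step bound. That an eigenvector-following step can reduce the unstable component of the error faster than the others was shown in \cite{ART}. Favre and Jonsson \cite{FJ} proved that the attraction rate of a dominant superattracting germ in $\mathbb C^2$ is a quadratic integer and is realized outside a pluripolar set. Our use of monomial weights and subharmonic functions follows their point of view. We give direct proofs, because we need all dimensions and the actual value of the rate.

Section 2 recalls the IMF. Section 3 proves \eqref{eq:main} and finds the exact orders, and Section 4 proves optimality. Section 5 treats manifolds. Examples are given in Section 6 and concluding remarks in Section 7.

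\section{Review of the iterative minimization formulation}

Let $x^*=0$ be a nondegenerate critical point of $V:\R^d\to\R$ of index $m$, where $1\le m\le d-1$. Write $H(x)=\nabla^2V(x)$, and let $P(x)$ be the orthogonal projector onto the negative eigenspace of $H(x)$. For any orthogonal projector $P$ we put $Q=I-P$. A star denotes the value at $x^*$. Given $\alpha+\beta>1$, the objective is
\begin{equation}\label{eq:L}
L(y;x,P)=(1-\alpha)V(y)+\alpha V(Px+Qy)-\beta V(Qx+Py).
\end{equation}
The objectives $V+W_1$ and $V+W_2$ correspond to $(\alpha,\beta)=(2,0)$ and $(0,2)$. For $m>1$, \eqref{eq:L} is the objective of \cite[\S5]{GLZ} in which only the full set of unstable directions has nonzero coefficients.

\medskip
\noindent{\bf Proposition} \cite{GLZ}. Let $V\in\mathcal C^4$ and $m=1$. For $x$ near $0$, the function $L(\cdot\,;x,P(x))$ has a unique minimizer $\Phi(x)$ in a fixed neighborhood of $0$. Moreover $\Phi(0)=0$ and $\Phi_x(0)=0$.
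\medskip

The IMF is the iteration $x_{k+1}=\Phi(x_k)$. Put $e_k=|x_k|$. A sequence tending to $0$ has \emph{order at least} $\rho$ if $\liminf(\log 1/e_k)^{1/k}\ge\rho$, and \emph{order at most} $\rho$ if $\limsup(\log1/e_k)^{1/k}\le\rho$. It has \emph{order} $\rho$ if both hold. Constants $C$ may change from line to line and never depend on $k$.

\section{The order of the iterative minimization}

\subsection{The equation for the new iterate}

Put $\kappa=\alpha+\beta-1>0$ and $\gamma=\beta/\kappa$. Differentiating \eqref{eq:L} gives $\nabla_yL=(Q-\kappa P)F$, where
\begin{equation}\label{eq:F}
\begin{split}
F(y;x,P)={}&Q\big[(1-\alpha)\nabla V(y)+\alpha\nabla V(Px+Qy)\big]\\
&+P\big[(1-\gamma)\nabla V(y)+\gamma\nabla V(Qx+Py)\big].
\end{split}
\end{equation}
The equation $F=0$ is symmetric under the exchange $(P,\alpha)\leftrightarrow(Q,\gamma)$. The objective is pure exactly when $\alpha\gamma=0$. If $\gamma=0$, the new iterate satisfies $P\nabla V(y)=0$, and if $\alpha=0$, it satisfies $Q\nabla V(y)=0$.

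We have $F_y(0;0,P_*)=H_*$. So for $(x,P)$ near $(0,P_*)$, the map $y\mapsto y-H_*^{-1}F$ is a contraction of a fixed small ball, with factor $1/2$. Its fixed point $y$ is the unique minimizer of $L$ in that ball, because $\nabla_y^2L$ is close to the positive definite matrix $(Q_*-\kappa P_*)H_*$. It satisfies
\begin{equation}\label{eq:F0}
|y|\le C|F(0;x,P)|,\qquad F(0;x,P)=\alpha Q\nabla V(Px)+\gamma P\nabla V(Qx).
\end{equation}
In particular $\Phi$ is defined for every $m$.

\subsection{Convergence result}

We allow the eigenvectors to be inexact.

\begin{theorem}\label{thm:upper}
Assume that $H$ is Lipschitz near $0$ and that $\alpha\beta=0$. Let $P_k$ be orthogonal projectors, let $x_{k+1}$ be the local minimizer of $L(\cdot\,;x_k,P_k)$, and put $\omega_k=e_k+\|P_k-P_*\|$. There is $\delta>0$ such that the following hold if $e_0\le\delta$ and $\|P_k-P_*\|\le\delta$ for all $k$.
\begin{enumerate}
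\item[(i)] We have $e_{k+1}\le e_k/2$, and $e_{k+1}\le Ce_k\,\omega_k(\omega_k+\omega_{k-1})$ for $k\ge1$.
\item[(ii)] If $P_k=P(x_k)$, then \eqref{eq:main} holds and the order is at least $1+\sqrt2$.
\end{enumerate}
\end{theorem}

\begin{proof}
{\it Part (i)}: By symmetry we may take $\gamma=0$. Since $Q_*H_*P_*=0$, we have
\[\|QH_*P\|=\|PH_*Q\|\le2\|H_*\|\,\|P-P_*\|.\]
Also $\nabla V(z)=H_*z+O(|z|^2)$. Hence \eqref{eq:F0} gives
\begin{equation}\label{eq:one}
e_{k+1}\le C\omega_k|P_kx_k|,
\end{equation}
and $e_{k+1}\le e_k/2$ for small $\delta$.

Let $y=x_{k+1}$ and $P=P_k$. The equation $P\nabla V(y)=0$ gives $PH_*y=O(|y|^2)$. The identity
\[H_*Py=PH_*y-PH_*Qy+QH_*Py\]
then shows that $|P_kx_{k+1}|\le C\omega_ke_{k+1}$. Therefore, for $k\ge1$,
\[|P_kx_k|\le|P_{k-1}x_k|+\|P_k-P_{k-1}\|e_k\le C(\omega_k+\omega_{k-1})e_k .\]
Insert this in \eqref{eq:one}.

{\it Part (ii)}: The map $x\mapsto P(x)$ is Lipschitz near $0$, so $\omega_k\le Ce_k$ and \eqref{eq:main} follows. The numbers $l_k=-\log(\sqrt C e_k)$ are eventually positive and satisfy $l_{k+1}\ge2l_k+l_{k-1}$. Since $\rho_*^2=2\rho_*+1$, they grow at least like $\rho_*^k$.
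\end{proof}

\begin{corollary}
Under the assumptions of Theorem \ref{thm:upper}, the following hold.
\begin{enumerate}
\item[(i)] If $\|P_k-P(x_k)\|\le\varepsilon$ for all $k$, then $\limsup e_{k+1}/e_k\le C\varepsilon^2$.
\item[(ii)] If the projector is computed exactly at every $n$th step and is frozen in between, then $(x_{jn})_j$ has order at least $n+\sqrt{n^2+1}$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (i), $\limsup\omega_k\le\varepsilon$. In (ii), put $E_j=e_{jn}$. Then $\omega_k\le CE_j$ for $jn\le k<(j+1)n$. The first step of this cycle multiplies the error by at most $CE_jE_{j-1}$, and each later step by at most $CE_j^2$. Thus $E_{j+1}\le CE_j^{2n}E_{j-1}$.
\end{proof}

For comparison, the contraction factor proved for the second-order method of \cite{DS} is $O(\varepsilon)$, and Newton's method with a Hessian frozen for $n$ steps has order $n+1$ per cycle.

\begin{remark}
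The proof of Theorem \ref{thm:upper} uses only the equation $F=0$. It therefore covers $(\alpha,\gamma)=(0,1)$. This step maximizes $V$ along the range of $P$ and then minimizes $V$ along the range of $Q$, which is hybrid eigenvector-following with exact searches.
\end{remark}

\subsection{Two lemmas on analytic maps}

The first lemma passes from a single slow point to almost every orbit.

\begin{lemma}\label{lem:ae}
Let $\Phi$ be real analytic near $0\in\R^d$, with $\Phi(0)=0$ and $\Phi_x(0)=0$, and let $\rho>1$. Suppose that for each small $r>0$ there is $C$ such that, for all $k$,
\[\sup\{|\Phi^k(z)|:z\in\mathbb C^d,\ |z_i|\le r\}\ge\exp(-C\rho^k).\]
Then the orbit of almost every real point near $0$ has order at most $\rho$.
\end{lemma}

\begin{proof}
Let $f$ be holomorphic near the closed unit disc, with $|f|\le1$, and let $|w|\le1/2$. We claim that
\begin{equation}\label{eq:harnack}
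\int_{-1/2}^{1/2}\log\frac1{|f(x)|}\,dx\le C_0\log\frac1{|f(w)|}
\end{equation}
with an absolute constant $C_0$. We may assume $f\not\equiv0$. By the Poisson--Jensen formula, $\log(1/|f|)$ is the sum of a nonnegative harmonic function and of the Green functions
\[g(z,\zeta)=\tfrac12\log\Big(1+\frac{(1-|z|^2)(1-|\zeta|^2)}{|z-\zeta|^2}\Big)\]
at the zeros $\zeta$ of $f$. Harnack's inequality handles the harmonic term. For the other terms, the formula for $g$ gives
\[\int_{-1/2}^{1/2}g(x,\zeta)\,dx\le C(1-|\zeta|)\le C'g(w,\zeta).\]
This proves \eqref{eq:harnack}. Applying it to one variable at a time gives the same inequality on the unit polydisc, with constant $C_0^d$.

Take $r<1/2$ so small that $\Phi$ maps the closed polydisc of radius $2r$ into its interior. Rescale, and apply the inequality to a suitable component of $\Phi^k$. We get
\[\int_{[-r,r]^d}\log\frac1{|\Phi^k(x)|_\infty}\,dx\le C\rho^k .\]
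Hence $\sum_k k^{-2}\rho^{-k}\log(1/|\Phi^k(x)|_\infty)$ is finite for almost every $x$.
\end{proof}

Give the coordinate $x_i$ a real weight $w_i\ge1$, so that the monomial $x^\nu$ has weight $\sum w_i\nu_i$. The weight of a power series is the least weight of its monomials.

\begin{lemma}\label{lem:weights}
Let $\Phi$ be real analytic with $\Phi(0)=0$ and $\Phi_x(0)=0$. Suppose that each $\Phi_i$ has weight at least $\rho w_i$, where $\rho>1$. Let $N_i$ be its part of weight exactly $\rho w_i$.
\begin{enumerate}
\item[(i)] Every orbit starting near $0$ has order at least $\rho$.
\item[(ii)] If $\sup_{|x|\le1}|N^k(x)|\ge\exp(-C\rho^k)$ for all $k$, then almost every such orbit has order $\rho$.
\item[(iii)] The hypothesis of (ii) holds if $N$ maps a linear subspace $S\neq\{0\}$ into itself and the Jacobian determinant of $N|_S$ is not identically zero.
\end{enumerate}
\end{lemma}

\begin{proof}
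{\it Part (i)}: With $[x]=\max_i|x_i|^{1/w_i}$, we have $[\Phi(x)]\le C[x]^\rho$ near $0$.

{\it Part (ii)}: By induction, $(N^k)_i$ is the part of $(\Phi^k)_i$ of weight $\rho^kw_i$. It has degree at most $C\rho^k$, and so it has at most $(C\rho^k+1)^d$ monomials. Thus some Taylor coefficient of $\Phi^k$, of degree at most $C\rho^k$, has modulus at least $\exp(-C\rho^k)$. Cauchy's estimate now gives the hypothesis of Lemma \ref{lem:ae}.

{\it Part (iii)}: The image under $N$ of the unit ball $\mathbb B$ of $S$ contains a ball $\mathbb B'$ of $S$. There is $K$ such that $\sup_{\mathbb B}|p|\le K^n\sup_{\mathbb B'}|p|$ for all polynomials $p$ of degree $n$. This is Chebyshev's growth bound on lines through the center of $\mathbb B'$. Hence
\[\sup_{\mathbb B}|N^{k+1}|\ge\sup_{\mathbb B'}|N^k|\ge K^{-C\rho^k}\sup_{\mathbb B}|N^k|,\]
and the claim follows by induction.
\end{proof}

\subsection{The exact order at an index-1 saddle}

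Let $m=1$. Use orthogonal coordinates $x=(s,t)\in\R\times\R^{d-1}$ in which $H_*=\operatorname{diag}(\lambda,D)$, with $\lambda<0$ and $D$ positive definite. The cubic terms of $V$ that involve both $s$ and $t$ are
\[R(s,t)=\tfrac12s^2\,b^\tr t+\tfrac12s\,t^\tr Bt,\qquad b=\nabla_t\partial_s^2V(0),\quad B=\nabla_t^2\partial_sV(0).\]

\begin{theorem}\label{thm:tri}
Let $V$ be real analytic and $m=1$. For orbits of $\Phi$ starting near $0$, the following hold.
\begin{enumerate}
\item[(i)] If $\alpha\beta\ne0$ and $(b,B)\ne(0,0)$, almost every orbit has order $2$.
\item[(ii)] If $\beta=0$ and $B\neq0$, or if $\alpha=0$ and $b\ne0$, almost every orbit has order $1+\sqrt2$.
\item[(iii)] In all other cases every orbit has order at least $3$.
\end{enumerate}
\end{theorem}

\begin{proof}
The map $\Phi=(s',t')$ is analytic. Integrating $F_y$ along the segment from $0$ to $\Phi(x)$ gives
\begin{equation}\label{eq:PhiF}
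\Phi(x)=-A(x)F(0;x,P(x)),\qquad A\text{ analytic},\quad A(0)=H_*^{-1}.
\end{equation}
For $P=P(x)$ we have $QH(x)P=0$. Therefore
\[Q\nabla V(Px)=Q[\nabla V(Px)-H(x)Px]=\big(0,\ \tfrac12s^2b-s(sb+Bt)\big)+O(|x|^3).\]
The leading term is $(0,-\nabla_tR)$. In the same way, $P\nabla V(Qx)=(-\partial_sR,0)+O(|x|^3)$. So
\begin{equation}\label{eq:quad}
(s',t')=\big(\gamma\lambda^{-1}\partial_sR,\ \alpha D^{-1}\nabla_tR\big)+O(|x|^3).
\end{equation}
The lowest eigenvector of $H(x)$ is proportional to $(1,\theta(x))$, where
\begin{equation}\label{eq:theta}
\theta=-(D-\lambda)^{-1}(sb+Bt)+O(|x|^2).
\end{equation}
The exact equations $P\nabla V(\Phi)=0$ and $Q\nabla V(\Phi)=0$ of the pure cases read
\begin{align}
\lambda s'&=-\theta^\tr Dt'+O(|\Phi|^2)&&\text{if }\beta=0,\label{eq:b0}\\
Dt'&=\lambda s'\theta+O(|\Phi|^2)&&\text{if }\alpha=0.\label{eq:a0}
\end{align}
These remainders are power series in $(x,\Phi)$ of degree at least two in $\Phi$. Their weight is therefore at least twice that of $\Phi$.

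{\it Part (i)}: Take all weights equal to one, so that $N$ is the quadratic map in \eqref{eq:quad}. After the substitution $t\to D^{-1/2}t$ we may assume that $D=I$ in $N$. Then $N$ preserves
\[S=\R\times(\operatorname{ran}B+\R b).\]
The Jacobian determinant of $N|_S$ is a nonzero multiple of the Hessian determinant of $R|_S$. Let $B_1$ be the restriction of $B$ to its range, and let $b_0$ be the component of $b$ in $\ker B$. The Hessian determinant is
\[
\begin{cases}
-s^2|b_0|^2\det(sB_1),&b_0\ne0,\\
-s^{-1}\det(sB_1)\,\big(t^\tr Bt+s\,b^\tr t+s^2b^\tr B_1^{-1}b\big),&b_0=0,
\end{cases}
\]
where an empty determinant equals one. In the second case $B\ne0$. So neither expression vanishes identically, and Lemma \ref{lem:weights} applies with $\rho=2$.

{\it Part (ii)}: Let $\beta=0$. Give $s$ the weight $\sqrt2$ and the components of $t$ the weight $1$. By \eqref{eq:quad}, $\Phi$ has weight at least $\rho_*$, and the part of $t'$ of that weight is $\alpha sD^{-1}Bt$. By \eqref{eq:theta} and \eqref{eq:b0}, $s'$ has weight at least $\rho_*+1=\sqrt2\rho_*$. We obtain
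\[N(s,t)=\big(\alpha\lambda^{-1}s\,(Bt)^\tr(D-\lambda)^{-1}Bt,\ \ \alpha sD^{-1}Bt\big).\]
The matrix $D^{-1}B$ is similar to a nonzero symmetric matrix, so it has a real eigenvector $q$ with nonzero eigenvalue. The plane $\{(s,\tau q)\}$ is invariant under $N$. On it, $N$ is the map $(s,\tau)\mapsto(c_1s\tau^2,c_2s\tau)$. Here $c_1c_2\ne0$, because $D-\lambda$ is positive definite. The Jacobian determinant is $-c_1c_2s\tau^2$, and Lemma \ref{lem:weights} applies with $\rho=\rho_*$.

Let $\alpha=0$. Exchange the two weights and use \eqref{eq:a0}. This gives
\[N(s,t)=\big(\gamma\lambda^{-1}s\,b^\tr t,\ -\gamma s^2(b^\tr t)\,q\big),\qquad q=D^{-1}(D-\lambda)^{-1}b .\]
Since $b^\tr q>0$, the same argument applies on the plane $\{(s,\tau q)\}$.

{\it Part (iii)}: If $b=0$ and $B=0$, then $\Phi=O(|x|^3)$. If $\beta=0$ and $B=0$, give $s$ the weight $3/2$ and $t$ the weight $1$. Then $\Phi$ has weight at least $3$, and $\theta$ has weight at least $3/2$. By \eqref{eq:b0}, $s'$ has weight at least $9/2$. Lemma \ref{lem:weights}(i) applies with $\rho=3$. If $\alpha=0$ and $b=0$, exchange the weights and use \eqref{eq:a0}.
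\end{proof}

\subsection{All orders in the plane}

For $d=2$ the third case can be resolved completely. Write $D=\mu$ and
\[u=\partial_s\partial_tV=\sum u_{ij}s^it^j,\qquad u_{00}=0 .\]
Let $\rho(i,j)$ be the positive root of
\[\rho^2=(2i+j+1)\rho+j .\]
The smallest values are $\rho(0,1)=1+\sqrt2$, $\rho(1,0)=3$, $\rho(0,2)=(3+\sqrt{17})/2$ and $\rho(1,1)=2+\sqrt5$.

\begin{theorem}\label{thm:plane}
Let $d=2$ and let $V$ be real analytic. If $u\equiv0$, then $\Phi\equiv0$. Otherwise almost every orbit starting near $0$ has order
\[
\min(i+j+1)\ \text{ if }\alpha\beta\ne0,\qquad
\min\rho(i,j)\ \text{ if }\beta=0,\qquad
\min\rho(j,i)\ \text{ if }\alpha=0,
\]
where the minima are taken over all $(i,j)$ with $u_{ij}\neq0$.
\end{theorem}

\begin{proof}
If $u\equiv0$, then $P(x)=P_*$ and $F(0;x,P_*)=0$. Assume that $u\not\equiv0$. Give $s$ a weight $r\in[1,2)$ and $t$ the weight $1$. Let $h\ge1$ be the weight of $u$, and let $u_0$ be its part of that weight. Dots denote terms of higher weight.

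The eigenvector equation $u(1-\theta^2)=\theta(V_{ss}-V_{tt})$ gives $\theta=u_0/(\lambda-\mu)+\cdots$. We have $Px=\sigma(1,\theta)$, where $\sigma=(s+\theta t)/(1+\theta^2)$. Since $h+1>r$, we have $\sigma=s+\cdots$. Consequently
\[(V_t-\theta V_s)(\sigma,\sigma\theta)=\int_0^su_0(\xi,0)\,d\xi+(\mu-\lambda)s\theta+\cdots=-X+\cdots,\]
where
\[X=su_0-\int_0^su_0(\xi,0)\,d\xi .\]
Each monomial $s^it^j$ of $u_0$ contributes a positive multiple of $s^{i+1}t^j$ to $X$. Thus $X\neq0$, and $X$ has weight $r+h$. We have shown that $Q\nabla V(Px)=(0,-X)+\cdots$.

Let $\alpha\beta\ne0$, and take $r=1$. By symmetry $P\nabla V(Qx)=(-Y,0)+\cdots$, with $Y=tu_0-\int_0^tu_0(0,\xi)\,d\xi$. By \eqref{eq:PhiF},
\[N=(\gamma Y/\lambda,\ \alpha X/\mu),\qquad\rho=h+1 .\]
Suppose that $X$ and $Y$ were proportional. Then both would be divisible by $st$, so $u_0$ would contain no pure power of $s$ or $t$. This gives $X=su_0$ and $Y=tu_0$, a contradiction. Two non-proportional binary forms of the same degree have a nonzero Jacobian determinant, so Lemma \ref{lem:weights} applies.

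Let $\beta=0$. Put $\rho=\min\rho(i,j)$ and $r=2\rho/(\rho+1)\in(1,2)$. The inequality $\rho\le\rho(i,j)$ is equivalent to $\rho\le(i+1)r+j$, with the same cases of equality. Hence $r+h=\rho$ and $r+2h=2\rho-r=\rho r$. By \eqref{eq:PhiF} and \eqref{eq:b0}, the weight hypothesis of Lemma \ref{lem:weights} holds with
\[N=(c_1u_0X,\ c_2X),\qquad c_1=\frac{\alpha}{\lambda(\mu-\lambda)},\quad c_2=\frac\alpha\mu .\]
Let $s^it^j$ be the monomial of $u_0$ with the largest $j$. If $j>0$, the term of highest degree in $t$ of the Jacobian determinant of $(u_0,X)$ is $-ju_{ij}^2s^{2i}t^{2j-1}$. So part (iii) of the lemma applies. If $j=0$, then $\rho=2i+1$ and $N_1=cs^\rho$ with $c\ne0$. The orbit of $(1,0)$ then verifies the hypothesis of part (ii).

Only $\lambda\mu(\lambda-\mu)\ne0$ was used, so the case $\alpha=0$ follows by exchanging $s$ and $t$.
\end{proof}

Since $\rho(i,j)>i+j+1$ for $(i,j)\ne(0,0)$, both pure objectives have strictly higher order than every mixed one, for every analytic planar energy with $u\not\equiv0$.

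\section{The best order of an invariant scheme}

One might hope to exceed $\rho_*$ by adding more terms to \eqref{eq:L}, or by adapting the coefficients to the eigenvalues. We show that this is impossible. It is enough to test a scheme on cubic polynomials, for which
\[V(x+z)=V(x)+g^\tr z+\tfrac12z^\tr Hz+T(z),\]
with $T$ a cubic form. A \emph{scheme} is a function $\ell(z;g,H,T)$. Its iteration map is $\Phi(x)=x+z$, where $z$ is the local minimizer of $\ell$ near $0$. We call the scheme \emph{admissible} for index $m$ if it has the following properties.
\begin{enumerate}
\item[(A1)] The function $\ell$ is $\mathcal C^\infty$ wherever $H$ is nonsingular of index $m$, and it is affine in $(g,T)$.
\item[(A2)] We have $\ell(Uz;Ug,UHU^\tr,T\circ U^\tr)=\ell(z;g,H,T)$ for all orthogonal $U$.
\item[(A3)] At each nondegenerate index-$m$ saddle $x^*$ of a cubic polynomial, $z=0$ is a nondegenerate local minimizer of $\ell$, and $\Phi_x(x^*)=0$.
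\end{enumerate}
The dependence on the Hessian is otherwise arbitrary. The class contains \eqref{eq:L}, also with a proximal term $|z|^4$ added. It contains every combination $\sum_jc_jV(x+(a_jP+b_jQ)z)$ that satisfies (A3), where the coefficients may be smooth rotation-invariant functions of $H$. It also contains Newton's method, for which $\ell=g^\tr Hz+\frac12|Hz|^2$.

\begin{theorem}\label{thm:best}
Let $1\le m\le d-1$. For every admissible scheme there is a cubic polynomial with an index-$m$ saddle, and an orbit converging to that saddle with order at most $1+\sqrt2$. If $\ell$ is real analytic, almost every orbit starting near that saddle has order at most $1+\sqrt2$.
\end{theorem}

\begin{proof}
We find an orbit tending to the saddle with $e_k\ge\exp(-C\rho_*^k)$. Its tail lies in any given polydisc, so the second assertion then follows from Lemma \ref{lem:ae}.

{\it Step 1: reduction to the plane.} Add to a function of $(s,t)=(x_1,x_2)$ a fixed nondegenerate diagonal quadratic form of index $m-1$ in the other coordinates. By (A2) the $(s,t)$-plane is invariant, and $\ell$ restricts to an admissible scheme on it. So we may take $d=2$ and
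\[V=\tfrac12\lambda s^2+\tfrac12\mu t^2+T(s,t),\qquad\lambda\mu<0 .\]
We allow both sign patterns, so that $s$ and $t$ may be exchanged.

{\it Step 2: expansion.} Write $\ell=\ell_0+\ell_1+\ell_2$, where $\ell_0$ depends only on $(z,H)$, $\ell_1$ is linear in $g$, and $\ell_2$ is linear in $T$. Taking $U=-I$ shows that $\ell_0$ is even in $z$ and that $\ell_1,\ell_2$ are odd. By (A3), the matrix $M=\nabla^2\ell_0(0)$ is positive definite, and $\ell_2=\widetilde T(z)+O(|z|^5)$ with a cubic form $\widetilde T$. The condition $\Phi_x=0$ says that $\nabla\ell_1(0)=MH^{-1}g$. Here $M$ and the linear map $T\mapsto\widetilde T$ depend smoothly on $H$.

Multiply the equation $\nabla_z\ell=0$ by $HM^{-1}$, and subtract it from $\nabla V(x+z)=g+Hz+\nabla T(z)$. Since $z=-x+O(|x|^2)$ and $g=H_*x+O(|x|^2)$, we get
\begin{equation}\label{eq:G}
\nabla V(\Phi(x))=G_{H(x)}[T](z)+K(x)+O(|x|^4),
\end{equation}
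where
\[G_H[T]=\nabla T-HM^{-1}\nabla\widetilde T .\]
The homogeneous cubic map $K$ comes from $\ell_0$ and $\ell_1$. It depends on $H_*$ but not on $T$. In particular $\Phi=E+O(|x|^3)$, with the quadratic map $E=H_*^{-1}G_{H_*}[T]$.

{\it Step 3: the quadratic part.} There is an orbit with $e_{k+1}\ge ce_k^2$, $c>0$, in each of the following cases and in their mirror images under $s\leftrightarrow t$.
\begin{enumerate}
\item[(a)] $T$ is even in $t$, and the coefficient of $s^2$ in $E_1$ is nonzero.
\item[(b)] $E=(at^2,a's^2)$ with $aa'\ne0$.
\item[(c)] $E=(at^2,a'st)$ with $aa'\ne0$.
\item[(d)] $E=(ast,a'st)$ with $aa'\ne0$.
\end{enumerate}
In (a), use the invariant axis $t=0$. In (b), $|E(x)|\ge c|x|^2$ for all $x$. In (c) and (d), put $\eta=|s/t|$. While $\eta$ lies in a fixed compact subset of $(0,\infty)$, one step sends it to $|a/a'|/\eta$, respectively to $|a/a'|$, up to a factor $1+O(e_k)$. Start with $\eta=1$ and close to $0$. Then $\sum e_k$ is small, so $\eta$ remains in such a set. We may therefore assume that none of these cases occurs for any $\lambda,\mu,T$.

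By (A2), $M=\operatorname{diag}(m_1,m_2)$ at $H_*$, and $T\mapsto\widetilde T$ commutes with the two coordinate reflections. So for $T\in\operatorname{span}\{s^3,st^2\}$ we have
\[E=(a_1s^2+a_2t^2,\ a_3st).\]
Excluding (a) and (c) gives $a_1=0$ and $a_2a_3=0$. For $T=st^2$, let $\tilde c$ be the coefficient of $st^2$ in $\widetilde T$. Then
\[a_2=\frac1\lambda-\frac{\tilde c}{m_1},\qquad a_3=2\Big(\frac1\mu-\frac{\tilde c}{m_2}\Big).\]
These cannot both vanish, because $m_1/\lambda$ and $m_2/\mu$ have opposite signs. The maps $E$ arising from $\operatorname{span}\{s^3,st^2\}$ form a linear space. This space is therefore the line spanned by $(t^2,0)$ or the line spanned by $(0,st)$. In the same way, $\operatorname{span}\{t^3,s^2t\}$ yields the line spanned by $(0,s^2)$ or by $(st,0)$. Since (b) and (d) are excluded, one component of $E$ vanishes for all $T$.

After exchanging coordinates, we may assume that $E_1=0$ for all $T$. Then $T=st^2$ gives $E=(0,ast)$ with $a\ne0$. As $a$ is continuous in $(\lambda,\mu)$, the same alternative holds for nearby diagonal Hessians. By (A2),
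\begin{equation}\label{eq:vG}
v^\tr G_H[T]=0
\end{equation}
for all $T$ and all $H$ near $H_*$, where $v$ is the eigenvector of $H$ close to the $s$-axis.

{\it Step 4: the cubic part.} Take $T=c\,st^2$. The eigenvector of $H(x)$ in \eqref{eq:vG} is proportional to $(1,\theta)$, with $\theta=2ct/(\lambda-\mu)+O(|x|^2)$. Also $t'=ac\,st+O(|x|^3)$. Multiplying \eqref{eq:G} by $(1,\theta)$ and using \eqref{eq:vG}, we obtain
\[\lambda s'=K_1(x)+\frac{2a\mu c^2}{\mu-\lambda}\,st^2+O(|x|^4).\]
Since $s'$ is even in $t$, $K_1$ is a combination of $s^3$ and $st^2$. It does not depend on $c$. So we can choose $c\neq0$ such that the coefficient of $st^2$ in $s'$ is nonzero. The map then has the form
\begin{equation}\label{eq:normal}
s'=c_1st^2+O(s^2|x|+|x|^4),\qquad t'=c_2st+O(s^2+|x|^3),\qquad c_1c_2\ne0 .
\end{equation}

Consider the open set
\[\Omega_\varepsilon=\{(s,t):0<t^2/\varepsilon<|s|<\varepsilon|t|\}.\]
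On it $|t|<\varepsilon^2$, and both remainders in \eqref{eq:normal} are $O(\varepsilon)$ relative to the leading terms. Thus $|s'/t'|=O(\varepsilon^2)$ and $t'^2/|s'|=O(\varepsilon^3)$. So $\Phi(\Omega_\varepsilon)\subset\Omega_{\varepsilon/2}$ for small $\varepsilon$. Along an orbit starting in $\Omega_\varepsilon$ we have $s_k\sim(c_1/c_2)t_kt_{k-1}$, $t_{k+1}\sim c_2s_kt_k$ and $e_k\sim|t_k|$. Hence
\begin{equation}\label{eq:limit}
\frac{e_{k+1}}{e_k^2e_{k-1}}\longrightarrow|c_1| ,
\end{equation}
which gives $e_k\ge\exp(-C\rho_*^k)$.
\end{proof}

Theorems \ref{thm:upper} and \ref{thm:best} show that the pure objectives are optimal among admissible schemes, and that Theorem \ref{thm:upper}(ii) is sharp for every $d$ and $m$.

\section{Saddles on a manifold}

On a manifold, \cite[\S4]{GLZ} replaces the linear projections by geodesic ones, and quadratic convergence is observed numerically. We prove \eqref{eq:main} for a wider class of projections.

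Let $V$ be smooth on a Riemannian manifold, with a nondegenerate saddle $x^*$. Let $J$ be one of the projectors $P_*,Q_*$ of its Riemannian Hessian. Let $\pi_x(y)$ be a point of the manifold that depends smoothly on $(x,y)$ near $(x^*,x^*)$. Assume that
\begin{enumerate}
\item[(a)] $\pi_x(x)=x$ and $D\pi_{x^*}(x^*)=J$;
\item[(b)] $\operatorname{rank}D\pi_x(y)\le\operatorname{rank}J$;
\item[(c)] $\operatorname{dist}(\pi_x(\pi_x(y)),\pi_x(y))=O(\operatorname{dist}(x,y)^3)$.
\end{enumerate}
If $J=Q_*$, put $L=(1-\alpha)V+\alpha V\circ\pi_x$ with $\alpha>1$. If $J=P_*$, put $L=V-\beta V\circ\pi_x$ with $\beta>1$.

\begin{theorem}\label{thm:mfd}
Under these assumptions, the iteration that minimizes $L$ locally converges from all points near $x^*$, and its errors satisfy \eqref{eq:main}.
\end{theorem}

\begin{proof}
Work in normal coordinates at $x^*=0$, and put $J'=I-J$. For $x=0$, the point $0$ is a nondegenerate minimizer of $L$. So the new iterate $y$ is defined for small $x$, and
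\[|y|\le C|\nabla L(0)|\le C|D\pi_x(0)^\tr\nabla V(p)|,\qquad p=\pi_x(0).\]
By (a), $x-p=\pi_x(x)-\pi_x(0)=Jx+O(|x|^2)$. Hence $p=J'x+O(|x|^2)$. Similarly $\pi_x(p)-\pi_x(0)=Jp+O(|x||p|)$, and by (c) the left side is $O(|x|^3)$. Finally, $D\pi_x(0)^\tr\nabla V(p)=H_*Jp+O(|x||p|)$. Together these give
\begin{equation}\label{eq:m1}
|y|\le C|x|\,(|J'x|+|x|^2).
\end{equation}

The equation $\nabla L(y)=0$ shows that $\nabla V(y)$ is orthogonal to $\ker D\pi_x(y)$. By (b), this kernel has dimension at least $\operatorname{rank}J'$. By (a), its elements satisfy $|Jw|\le C|x||w|$. So every unit vector in the range of $J'$ lies within $O(|x|)$ of the kernel. It follows that $|J'\nabla V(y)|\le C|x||y|$, and hence that $|J'y|\le C|x||y|$. Use this bound for $x_k$ in \eqref{eq:m1}.
\end{proof}

The theorem applies to the nearest-point projections onto $\exp_x(\operatorname{ran}P(x))$ and $\exp_x(\operatorname{ran}Q(x))$, which are idempotent.

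\section{Examples}

\subsection{Two polynomials}
Let $V=-\frac12s^2+\frac12t^2+st^2$. By Theorem \ref{thm:plane}, the objectives $(2,0)$, $(0,2)$ and $(1,1)$ have orders $1+\sqrt2$, $3$ and $2$, respectively. For $(2,0)$ the leading part is $N=(-4st^2,4st)$, and \eqref{eq:limit} gives $e_{k+1}\sim4e_k^2e_{k-1}$ on $\Omega_\varepsilon$. If the coupling $st^2$ is replaced by $s^2t^2$, the pure objectives have order $2+\sqrt5$ and the mixed ones have order $3$.

\subsection{The three-hole potential}
The test function of \cite[\S6.2]{GLZ}, with two misprinted signs in the exponents restored, is
\[
\begin{split}
V(x,y)={}&3e^{-x^2-(y-\frac13)^2}-3e^{-x^2-(y-\frac53)^2}-5e^{-(x-1)^2-y^2}\\
&-5e^{-(x+1)^2-y^2}+0.2x^4+0.2(y-\tfrac13)^4 .
\end{split}
\]
At the saddle $(0,-0.31582)$ the unstable direction is the $x$-axis, and
\[\lambda\approx-10.478,\qquad\mu\approx4.915,\qquad b\approx-8.850 .\]
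By symmetry $B=0$. So the three objectives $(2,0)$, $(0,2)$ and $(1,1)$ tested there have orders $3$, $1+\sqrt2$ and $2$.

For $(0,2)$, formulas \eqref{eq:quad}, \eqref{eq:theta} and \eqref{eq:a0} give the form \eqref{eq:normal} with $s$ and $t$ exchanged. The limit in \eqref{eq:limit} is
\[\frac{2b^2}{\mu(\mu-\lambda)}\approx2.07 .\]
The corresponding run in \cite[Table 2]{GLZ} has the following errors before it reaches round-off.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}\hline
$k$&6&7&8&9\\\hline
$e_k$&1.740e-1&4.266e-2&3.343e-4&9.654e-9\\
$e_k/e_{k-1}^2$&&1.41&0.184&0.086\\
$e_k/(e_{k-1}^2e_{k-2})$&&&1.06&2.02\\\hline
\end{tabular}
\end{center}
The quadratic ratio keeps falling, while the last ratio is close to the predicted value. The shorter run in \cite[Table 1]{GLZ} gives $2.89$. The published runs of $(2,0)$ show one step of cubic size, such as $2.0\times10^{-2}\to7.3\times10^{-7}$. They then slow down, presumably at the tolerance of the inner solver.

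\subsection{A retraction on the sphere}
In \cite[\S6.3]{GLZ}, the geodesic projection in $W_2$ on $S^2$ is also replaced by
\[\pi_x(y)=\frac{x+\sigma v}{\sqrt{1+\sigma^2}},\qquad\sigma=v^\tr y,\]
where $v$ is the lowest tangent eigenvector at $x$. Only linear convergence is reported for this choice. On a sphere, the projected Hessian and the Riemannian Hessian have the same eigenvectors, so (a) and (b) of Section 5 hold. Condition (c) holds because $v^\tr\pi_x(y)=\sigma+O(\sigma^3)$. By Theorem \ref{thm:mfd}, this iteration has order at least $1+\sqrt2$. The reported linear rate is therefore not a property of the exact local iteration.

\section{Concluding remarks}

The condition number of the IMF subproblem at the saddle depends only on $\alpha+\beta$, but the order depends on whether $\alpha\beta=0$. One can therefore choose the sum for conditioning and put all of it on one parameter. This gives order $1+\sqrt2$, an eigenvector error that enters only through its square, and the best order available to an admissible scheme.

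These orders count outer iterations with exactly solved subproblems, not force evaluations. Theorem \ref{thm:best} does not cover schemes with memory, with a preferred direction, or with a nonlinear dependence on the force. Chebyshev's third-order method is of the last kind. The classification in Theorem \ref{thm:tri} is for index one, and we have not determined which other orders occur at higher index.

\end{document}
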